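\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}

\title{A short proof of the explicit Lipschitz bound for solutions to the basic problem in the calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Oliveira--Smirnov bound for the Lipschitz constant of a solution to the basic problem of the calculus of variations. The solution is compared with a single reparametrization of itself, and no necessary condition of optimality is used. The proof gives a smaller constant, expressed by one formula.
\end{abstract}

\section{Introduction}

Lipschitzian regularity of minimizers of one-dimensional variational problems has been studied since the work of Tonelli (see, e.g., \cite{AAB,Ces,ClV}). For smooth, coercive Lagrangians that are strongly convex in the velocity, Oliveira and Smirnov \cite[Theorem 2]{OS} bounded the Lipschitz constant explicitly in terms of the data. They pass to a time-optimal control problem, convexify it, apply a maximum principle for differential inclusions, and estimate the ratio of the adjoint variables.

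Two other routes to estimates of this kind are known, both under much weaker hypotheses. The first establishes the Du Bois-Reymond condition and then compares the energy at high and low speeds. It is followed in \cite{AAB,DF} for autonomous problems and in \cite{BM,CCJWY} for nonautonomous ones, and most of the work lies in proving that condition for a minimizer not yet known to be Lipschitzian. The second route slows the trajectory down where it is fast and recovers the time where it is slow. It is due to Cellina and Ferriero \cite{Cel,CF} and was extended to nonautonomous problems by Mariconda \cite{M}. There one cuts the speed down to a prescribed level, estimates the time lost, and selects a set of matching measure on which to recover it.

Our proof uses the idea of the second route, with a small perturbation of the time scale in place of the cut-off. The times lost and recovered then agree by construction, and the argument reduces to the inequality $e^{z}(1-z)<1$ for $z>0$. There is no differentiation of the functional and no passage to the limit.

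The ingredients are known. A variation normalized on two sets occurs in the proof of \cite[Lemma 2.6]{DF}. Versions of inequalities (\ref{conv}) and (\ref{time}) below occur in the proof of \cite[Theorem 2.2]{CCJWY}, where they justify differentiation under the integral sign. The constant in Theorem \ref{th1} is what Clarke's growth condition \cite{Cl}, in the quantitative form of \cite{M} and \cite[(3.3) and Theorem 4.1]{BM}, leads to in the present setting. The contribution of this note is the short derivation of that constant, together with the observation that it is always smaller than the constant of \cite{OS}.

\section{Main results}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $B_n$ for the closed unit ball of $R^n$. If $P\subset[0,1]$ is measurable, $|P|$ is its Lebesgue measure and $\chi_P$ is its characteristic function.

\subsection{Lipschitzian regularity of solutions}

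Let $S=\{x\in R^n\mid Ax\leq b\}$ be a nonempty polyhedron, and let $\hat x(\cdot)$ solve the problem
\begin{equation}\label{prob}
J(x)=\int_0^1L(t,x(t),\dot x(t))\,dt\rightarrow\inf,\qquad x(0)=0,\quad x(1)\in S,
\end{equation}
in the class of absolutely continuous functions. The hypotheses on $L:R\times R^n\times R^n\rightarrow R$ are those of \cite{OS}. Each inequality is required for all values of the arguments.

\medskip

\noindent (C1) $L$ is of class $C^1$, and $L(t,x,u)\geq\theta(|u|)>0$ for a function $\theta$ with $r/\theta(r)\rightarrow0$ as $r\rightarrow\infty$.

\smallskip

\noindent (C2) For some $\mu>0$,
$$
L(t,x,w)\geq L(t,x,u)+\langle\nabla_uL(t,x,u),w-u\rangle+\frac{\mu}{2}|w-u|^2.
$$

\noindent (C3) For some $\xi>0$ and $\delta>0$, $\;|\nabla_{(t,x)}L(t,x,u)|\leq\xi L(t,x,u)+\delta$.

\medskip

Fix a point $a\in S$ and a number $r_0>0$ such that $\theta(r)\geq r$ for $r\geq r_0$. We denote the energy by
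$$
E(t,x,u)=\langle\nabla_uL(t,x,u),u\rangle-L(t,x,u)
$$
and, as in \cite{OS}, define
$$
c=r_0+\int_0^1L(t,ta,a)\,dt,\qquad \Omega=[0,1]\times cB_n,
$$
$$
\Lambda_0=\max_{(t,x)\in\Omega}L(t,x,0),\qquad
\sigma(r)=\max_{(t,x)\in\Omega,\;|u|\leq r}E(t,x,u).
$$

\begin{theorem}\label{th1}
Under conditions {\rm (C1)--(C3)}, for almost all $t\in[0,1]$,
$$
|\dot{\hat x}(t)|\leq\ell_*=\sqrt{\frac{2}{\mu}\bigl(\Lambda_0+\sigma(c)+\xi c+\delta\bigr)}.
$$
\end{theorem}

\subsection{The bound of Oliveira and Smirnov}

The bound of \cite{OS} involves several further constants. Take any $T_0\in(0,1)$ for which
$$
\beta=\sigma\left(\frac{c+1}{T_0}\right)>\frac{\delta}{\xi}.
$$
By (\ref{energy}) below, every sufficiently small $T_0$ has this property. Define
$$
\eta=\sup_{r\geq0}\frac{r}{\theta(r)+\beta},\qquad \bar\gamma=e^{\eta\xi(c+T_0\beta)},
$$
$$
\Lambda_1=\max_{(t,x)\in\Omega}|\nabla_uL(t,x,0)|,\qquad
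\Lambda_2=\max_{(t,x)\in\Omega,\;|u|=\bar\gamma+1}L(t,x,u),
$$
and take any $\varrho>0$ satisfying
\begin{equation}\label{rho}
\frac{r}{\frac{\mu}{2}r^2-\Lambda_1r-\Lambda_0+\beta}<\frac{1}{\Lambda_2+\beta}\qquad\mbox{for all }r\geq\varrho.
\end{equation}

\begin{theorem}\label{th2}
For every such choice of $T_0$ and $\varrho$ we have $\ell_*<\varrho$. Consequently, for almost all $t\in[0,1]$,
\begin{equation}\label{OSbound}
|\dot{\hat x}(t)|\leq\ell=\max\left\{\varrho,\;\sqrt{\frac{2}{\mu}(\Lambda_0+\beta)},\;
\frac{\Lambda_1+\sqrt{\Lambda_1^2+4\mu\Lambda_0}}{2}\right\}.
\end{equation}
\end{theorem}

Inequality (\ref{OSbound}) is the statement of \cite[Theorem 2]{OS}.

The gap between the two constants can be large. Let $n=1$, $S=\{1\}$, and $L=(2+\sin2\pi jt)(1+u^2)$, where $j$ is a positive integer. Take $\theta(r)=1+r^2$, $\mu=2$, $\xi=2\pi j$, and $\delta=r_0=1$. Then $c=5$, $\Lambda_0=3$, and $\sigma(r)=3(r^2-1)$ for $r\geq1$, so that $\ell_*=\sqrt{76+10\pi j}$. On the other hand, $\eta=1/(2\sqrt{1+\beta})$ and
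$$
\eta T_0\beta=\frac{108-3T_0^2}{2\sqrt{108-2T_0^2}}>5
$$
for every $T_0\in(0,1)$. Since $\varrho>\bar\gamma$ (see Section \ref{sec:th2}), this gives $\ell>e^{10\pi j}$.

\section{Proofs of main results}

We begin by drawing one elementary consequence from each hypothesis.

\subsection{Background notes}

Condition (C1) gives $|u|<r_0+L(t,x,u)$ for all $(t,x,u)$. Since the function $t\mapsto ta$ is admissible in (\ref{prob}), it follows that
\begin{equation}\label{apriori}
c_0:=\int_0^1|\dot{\hat x}(t)|\,dt<r_0+J(\hat x)\leq c.
\end{equation}
In particular, $(t,\hat x(t))\in\Omega$ for all $t\in[0,1]$.

Condition (C2), applied to the vectors $v$ and $\lambda v$ with $\lambda\in R$, reads
\begin{equation}\label{conv}
L(t,x,\lambda v)\geq\lambda L(t,x,v)+(\lambda-1)E(t,x,v)+\frac{\mu}{2}(\lambda-1)^2|v|^2.
\end{equation}
The case $\lambda=0$ and the definition of $\sigma$ yield
\begin{equation}\label{energy}
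\frac{\mu}{2}|v|^2-\Lambda_0\leq E(t,x,v)\leq\sigma(|v|),\qquad(t,x)\in\Omega.
\end{equation}
Taking $|v|=c$, we see that $\ell_*$ is well defined and $\ell_*>c$.

Condition (C3) gives $|\partial_t\ln(\xi L+\delta)|\leq\xi$, and therefore
\begin{equation}\label{time}
\xi L(s,x,v)+\delta\leq e^{\xi|s-t|}\bigl(\xi L(t,x,v)+\delta\bigr).
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

Suppose that the theorem is false. Then, for some $k>\ell_*$, the set $P=\{t\mid|\dot{\hat x}(t)|\geq k\}$ has positive measure. So does $Q=\{t\mid|\dot{\hat x}(t)|\leq c_0\}$, because $c_0$ is the mean value of $|\dot{\hat x}|$. These sets are disjoint, since $c_0<c<\ell_*<k$.

We traverse the same curve, spending an extra time $\varepsilon$ on $P$ and saving it on $Q$. Put
$$
\lambda=1+\varepsilon\left(\frac{\chi_P}{|P|}-\frac{\chi_Q}{|Q|}\right),\qquad
v=\frac{\dot{\hat x}}{\lambda},\qquad
\varphi(t)=\int_0^t\lambda(s)\,ds.
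$$
As $k>\ell_*$ and $c_0<c$, we can fix $\varepsilon>0$ so small that $\lambda>0$ everywhere, $|v|\geq\ell_*$ on $P$, and $|v|\leq c$ on $Q$. By (\ref{energy}),
$$
E(t,\hat x,v)\geq\sigma(c)+\xi c+\delta\quad\mbox{on }P,\qquad
E(t,\hat x,v)\leq\sigma(c)\quad\mbox{on }Q.
$$
Hence (\ref{conv}) gives, almost everywhere,
$$
\lambda L(t,\hat x,v)\leq L(t,\hat x,\dot{\hat x})
-\varepsilon\bigl(\sigma(c)+\xi c+\delta\bigr)\frac{\chi_P}{|P|}
+\varepsilon\sigma(c)\frac{\chi_Q}{|Q|}.
$$
Integrating and using $J(\hat x)\leq c$, we obtain
\begin{equation}\label{gain}
\int_0^1L(t,\hat x,v)\lambda\,dt\leq J(\hat x)-\varepsilon\bigl(\xi J(\hat x)+\delta\bigr).
\end{equation}

The function $\lambda$ takes at most three values, all positive, and its integral is $1$. Thus $\varphi$ is an increasing bi-Lipschitz map of $[0,1]$ onto itself. It follows that $y=\hat x\circ\varphi^{-1}$ is absolutely continuous, has the same end-points as $\hat x$, and satisfies $\dot y(\varphi(t))=v(t)$ almost everywhere. Moreover,
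$$
|\varphi(t)-t|=\varepsilon\left|\frac{|P\cap[0,t]|}{|P|}-\frac{|Q\cap[0,t]|}{|Q|}\right|\leq\varepsilon.
$$
The substitution $s=\varphi(t)$, followed by (\ref{time}) and (\ref{gain}), now gives
\begin{align*}
\xi J(y)+\delta
&=\int_0^1\bigl(\xi L(\varphi(t),\hat x,v)+\delta\bigr)\lambda\,dt
\leq e^{\xi\varepsilon}\int_0^1\bigl(\xi L(t,\hat x,v)+\delta\bigr)\lambda\,dt\\
&\leq e^{\xi\varepsilon}(1-\xi\varepsilon)\bigl(\xi J(\hat x)+\delta\bigr)
<\xi J(\hat x)+\delta.
\end{align*}
This contradicts the optimality of $\hat x$. \qed

\subsection{Proof of Theorem \ref{th2}}\label{sec:th2}

It remains to compare the constants. Write
$$
g=\bar\gamma+1,\qquad D=\Lambda_2+\beta,\qquad K=\xi(c+T_0\beta),
$$
and let $q(r)=\frac{\mu}{2}r^2-\Lambda_1r-\Lambda_0+\beta$. Being the denominator in (\ref{rho}), $q$ has no zero in $[\varrho,\infty)$, so it is positive there. Thus (\ref{rho}) says that $q(r)>Dr$ for all $r\geq\varrho$.

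Take $(t,x)\in\Omega$ and $|w|=g$, so that $L(t,x,w)+\beta\leq D$. Condition (C2) with $u=0$ gives $q(g)\leq D<Dg$, whence $g<\varrho$. Condition (C1) gives $\theta(g)+\beta\leq D$, whence $\eta\geq g/D$ and
$$
g=1+e^{\eta K}\geq2+\frac{gK}{D}.
$$
Multiplying by $D\varrho/g$ and using $\varrho>g$ and $D>\beta$, we get $D\varrho>2\beta+K\varrho$. Therefore
\begin{equation}\label{last}
\frac{\mu}{2}\varrho^2-\Lambda_0\geq q(\varrho)-\beta>\beta+K\varrho.
\end{equation}
By (\ref{energy}) and (\ref{last}), $\sigma(\varrho)>\beta=\sigma((c+1)/T_0)$. Since $\sigma$ is nondecreasing, we have $\varrho>1/T_0$, and also $\beta\geq\sigma(c)$. The first of these inequalities implies $K\varrho>\xi c+\xi\beta>\xi c+\delta$. Hence (\ref{last}) yields
$$
\frac{\mu}{2}\varrho^2>\Lambda_0+\sigma(c)+\xi c+\delta=\frac{\mu}{2}\ell_*^2.
$$
Thus $\ell_*<\varrho\leq\ell$, and (\ref{OSbound}) follows from Theorem \ref{th1}. \qed

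\section{Conclusion}

The Lipschitz estimate of \cite{OS}, with its original hypotheses and constant, follows from comparing the solution with one reparametrized trajectory. The same comparison gives the smaller constant $\ell_*$. Only the derivative with respect to $t$ in (C3) was used. The polyhedral form of $S$ played no role, because the comparison trajectory has the same end-points as the solution. The complexity analysis of the path-following method in \cite{OS} is an application of the Lipschitz estimate, and we have not revisited it here.

\end{document}
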